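# HIGH-DIMENSIONAL ADDITIVE MODELING WITH FINITE-VARIANCE ERRORS

Claude

*Autonomous unpublished manuscript*

We prove an oracle inequality for the sparsity-smoothness penalty that requires only finite error variances in place of sub-Gaussian tails. The design is fixed, the confidence is exponential, and the estimator is computed by polynomially many convex programs. For $s$ active components of smoothness $m$, and error variances with a bounded $q$th power mean, the rate under compatibility and leverage conditions is
$$s\,n^{-2m/(2m+1)}+s(\log p/n)^{2m/(2m+1/q)}+s^{2m+1}(\log p/n)^{2m}.$$
Lower bounds show that all three terms are needed, the last up to a logarithmic factor. For bounded variances, the first two terms form the optimal Gaussian rate. A blockwise version adapts to unknown smoothness.

**1. Introduction.** Meier, van de Geer and Bühlmann [11] showed that penalizing both the size and the roughness of the components gives an oracle inequality for additive models with $p\gg n$. Their theorem assumes sub-Gaussian errors and a compatibility condition. It has leading constant 3 and a remainder of order
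$$\Delta=s(\log p/n)^{2m/(2m+1)}.$$
The remainder has since been reduced to $s\{n^{-2m/(2m+1)}+\log p/n\}$ [7, 14, 16], also with unknown smoothness [19]. These results still need light tails. With heavy tails, the estimator of [11] is not even consistent at confidence $1-1/p$ (Remark 1).

Here we keep the penalty and the compatibility condition of [11], but assume only that the errors are independent and centered, with finite variances. They may be asymmetric and heteroscedastic. Each component downweights its own set of about $\log p$ residuals, and the fit is repeated along a decreasing sequence of penalty levels. The resulting rate is never of larger order than $\Delta$ when $\Delta\le1$. For bounded variances it is the Gaussian rate plus $\Delta^{2m+1}$. If the oracle bound is below a small multiple of $1/\log p$, the additional term is absent and the leading constant is one.

Our lower bounds explain this rate. The additional term is unavoidable, up to logarithms, even when the active components are exactly orthogonal. If only the average variance is bounded, then $\Delta$ itself is the minimax rate.

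**2. Reweighted penalized least squares for additive models.** We observe
$$Y_i=f^0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with nonrandom $x_i=(x_i^{(1)},\dots,x_i^{(p)})$. The function $f^0$ need not be additive. The errors are independent, with mean zero and variances $\sigma_i^2$. For given $q\in[1,\infty]$ and $\sigma>0$, we assume
$$\Big(\frac1n\sum_{i=1}^n\sigma_i^{2q}\Big)^{1/q}\le\sigma^2.\tag{1}$$
For $q=\infty$, this means $\max_i\sigma_i^2\le\sigma^2$.

Functions are identified with their vectors of values at the design. Products of vectors are entrywise, $(f,g)_n=n^{-1}\sum_if_ig_i$ and $\|f\|_n^2=(f,f)_n$. The positive constants $c$ and $C$ may change from line to line.

2.1. *The penalty and the leverages.* Let $\mathcal F_0,\dots,\mathcal F_p$ be linear subspaces of $\mathbb R^n$, each with a nonnegative quadratic form $I^2$. The space $\mathcal F_0$ consists of the constants, on which $I=0$. An additive function is a tuple of components $f_j\in\mathcal F_j$, whose sum we denote by $f$.

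The main example is the *Sobolev model* of integer order $m\ge1$. The covariates lie in $[0,1]$, and for $j\ge1$ the space $\mathcal F_j$ consists of the centered vectors $(g(x_i^{(j)}))_{i\le n}$. Here $I^2$ is the least value of $\int_0^1(g^{(m)})^2$ among interpolants.

For a level $\mu\ge0$, put
$$\tau_\mu^2(g)=\|g\|_n^2+\mu^2I^2(g),\qquad J_\mu(g)=\mu\tau_\mu(g)+\mu^2I^2(g).$$
This is the penalty in Theorem 1 of [11], where $\mu^2$ is written $\lambda^{2-\gamma}$. Define
$$\ell_{ij}(\mu)=\sup\{g_i^2:g\in\mathcal F_j,\ \tau_\mu(g)\le1\},$$
$$\kappa(\mu)=\max_{i,j}\ell_{ij}(\mu),\qquad \mathrm{df}(\mu)=\max_j\frac1n\sum_i\ell_{ij}(\mu).$$
The numbers $\ell_{ij}/n$ are the leverages of the smoother that minimizes $\|y-g\|_n^2+\mu^2I^2(g)$ over $\mathcal F_j$. Thus $\kappa$ and $\mathrm{df}$ can be computed from the design. Both are nonincreasing, and $1\le\mathrm{df}\le\kappa\le n$.

2.2. *Computational algorithm.* Fix a confidence parameter $L\ge1$ and an integer $1\le k\le2L$. The default choice is $L=\log(5p^2)$ and $k=\lceil L\rceil$. Let
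$$\mathcal W=\Big\{w\in[0,1]^n:\sum_i(1-w_i)\le k\Big\}.$$

A *step at level $\mu$* starts from a fit $\tilde f$ with residuals $R=Y-\tilde f$. For each $j$, we compute
$$w^{(j)}\in\operatorname*{arg\,min}_{w\in\mathcal W}\ \sup\Big\{\sum_iw_iR_i^2g_i^2:g\in\mathcal F_j,\ \tau_\mu(g)\le1\Big\}\tag{2}$$
and set $Y^{(j)}=\tilde f+w^{(j)}R$. The new fit minimizes
$$\|f\|_n^2-2\sum_{j=0}^p(Y^{(j)},f_j)_n+\sum_{j=0}^pJ_\mu(f_j).\tag{3}$$
If all weights equal one, (3) is penalized least squares.

Given a final level $\mu_0>0$, define
$$\rho(\mu)=\frac{\mu}{48}\sqrt{\frac{n}{k\kappa(\mu)}},\qquad\mu_l=2^l\mu_0,\qquad\rho_l=\rho(\mu_l).$$
Note that $\rho_{l+1}\ge2\rho_l$. Let $\bar l$ be the smallest $l\ge0$ with $\rho_l\ge\|Y\|_n+\sigma e^{L/2}$.

Starting from the zero fit, we take steps at the levels $\mu_{\bar l},\mu_{\bar l-1},\dots,\mu_0$. The step at level $\mu_l$ is accepted if (3) has a minimizer and the fit moves by at most $3\rho_l/2$ in $\|\cdot\|_n$. Otherwise we stop. The estimator $\hat f$ is the last accepted fit, or zero if there is none.

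Problem (2) minimizes a largest eigenvalue and is a semidefinite program. Problem (3) is a second-order cone program. Condition (4) below gives $\rho_0\ge\sigma/(48\sqrt{2n})$, so there are $O(L+\log(n+\|Y\|_n/\sigma))$ steps. The algorithm does not use the sparsity, the compatibility constant or a bound on $f^0$.

2.3. *Oracle results.* Proofs are deferred to Appendix A. We use the following consequence of the compatibility condition in [11]; see Section 4.1.

COMPATIBILITY CONDITION. The condition holds for $(S,\mu,\phi)$, where $S\subset\{0,\dots,p\}$ and $0<\phi\le1$, if every additive $g$ satisfies
$$\sum_{j\in S}\|g_j\|_n\le\frac13\sum_{j\notin S}\tau_\mu(g_j)+\frac{\sqrt{|S|}}{\phi}\Big(\|g\|_n^2+\mu^2\sum_{j\in S}I^2(g_j)\Big)^{1/2}.$$

If it holds at one level, it holds at all larger levels.

The errors enter through a single event $\mathcal S$. This is the event that $\|\varepsilon\|_n\le\sigma e^{L/2}$ and that, for each $j$, there is a $w^*\in\mathcal W$ with
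$$\max\Big\{|(w^*\varepsilon,g)_n|,\ \sqrt{k/n}\,\|\sqrt{w^*}\,\varepsilon g\|_n\Big\}\le\frac{\mu_0}{48}\tau_{\mu_0}(g)\qquad\text{for all }g\in\mathcal F_j.$$

LEMMA 1. *There is a universal constant $c_0$ such that (1) and*
$$\mu_0^2\ge e^{c_0L/k}\,\frac{\sigma^2\kappa(\mu_0)^{1/q}\{\mathrm{df}(\mu_0)^{1-1/q}+L\}}{n}\tag{4}$$
*imply $\mathbb P(\mathcal S)\ge1-5pe^{-L}$.*

With the default $L$ and $k$, this probability is at least $1-1/p$ and the exponential factor in (4) is bounded. For $q=\infty$, (4) then only asks that $\mu_0^2\ge C\sigma^2(\mathrm{df}+L)/n$, as for Gaussian errors.

For an additive $f^*$, a set $S$ and a constant $\phi$, define
$$\mathcal E(\mu)=\|f^*-f^0\|_n^2+\mu^2\Big(\sum_jI^2(f_j^*)+\frac{3|S|}{\phi^2}\Big)+2\mu\sum_{j\notin S}\tau_\mu(f_j^*).$$
The last sum vanishes if $S$ contains the active set of $f^*$.

THEOREM 1. *Suppose that $4\mathcal E(\mu_l)\le\rho_l^2$ for some $l\ge0$, and let $l_*$ be the smallest such $l$. Assume the compatibility condition for $(S,\mu_{l_*},\phi)$. Then, on $\mathcal S$,*
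$$\|\hat f-f^0\|_n^2\le64\,\mathcal E(\mu_{l_*}).\tag{5}$$
*If $l_*=0$, then on $\mathcal S$ we have the sharp inequality*
$$\|\hat f-f^0\|_n^2+\frac{\mu_0}4\sum_j\tau_{\mu_0}(\hat f_j-f_j^*)+\mu_0^2\sum_jI^2(\hat f_j)\le\mathcal E(\mu_0).\tag{6}$$

The event $\mathcal S$ does not depend on $(f^*,S,\phi)$, so the bounds may be optimized over these. To obtain rates, we take $\sigma=1$ and $L\le n$, and write
$$r_n^2=n^{-2m/(2m+1)}+(L/n)^{2m/(2m+1/q)}.$$

LEVERAGE CONDITION. For some $K\ge1$, we have $\kappa(\mu)\le K(1+\mu^{-1/m})$ for all $\mu\ge r_n$.

This condition concerns one covariate at a time and can be checked. It holds with high probability when the marginal densities are bounded below; see Section 4.2.

COROLLARY 1. *Assume (1) with $\sigma=1$ and the leverage condition, and take $\mu_0^2=6Ke^{c_0L/k}r_n^2$. Let $f_j^*=0$ for $j\notin S$, assume the compatibility condition for $(S,\mu_0,\phi)$, and put*
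$$\Gamma=\sum_{j\in S}\big[I^2(f_j^*)+3/\phi^2\big].$$
*There are $c$ and $C$, depending only on $K$ and $m$, such that the following hold with probability at least $1-5pe^{-L}$.*

*(a) If $\Gamma k/n\le c$, then*
$$\|\hat f-f^0\|_n^2\le C\big\{\|f^*-f^0\|_n^2+\Gamma\mu_0^2+\Gamma^{2m+1}(k/n)^{2m}\big\}.$$

*(b) If $\|f^*-f^0\|_n^2+\Gamma\mu_0^2\le c/k$, then*
$$\|\hat f-f^0\|_n^2\le\|f^*-f^0\|_n^2+\Gamma\mu_0^2.$$

For cubic splines, bounded variances and $\Gamma\asymp s$, the default choice gives the remainder
$$s\,n^{-4/5}+s\log p/n+\Delta^5.$$
The remainder in [11], under sub-Gaussian errors, is $\Delta=s(\log p/n)^{4/5}$.

REMARK 1. The estimator of [11] cannot satisfy these bounds. Let the errors be i.i.d., equal to $\pm\sqrt{np}/2$ with probability $2/(np)$ each and zero otherwise. Their variance is one. For $p\ge8$, exactly one error is nonzero with probability at least $2/p$. On this event, any estimator with intercept $\bar Y$ and centered components has loss at least $\bar\varepsilon^2=p/(4n)$.

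2.4. *Comparison with related results.* The closest results are the fixed-design oracle inequalities of Tan and Zhang [16] and of Yao and Zhang [19]. Both attain the Gaussian rate under compatibility conditions, and [19] has leading constant one. Both assume Gaussian or sub-Gaussian errors. Corollary 1(b) with $q=\infty$ gives the same rate and leading constant under two moments. Theorem 2 below describes when this ceases to be possible.

The weaker error assumption has a price. We need control of the leverages, which cannot be dropped (Section 4.2). We also treat only quadratic $I^2$, whereas [11, 16] allow general seminorms. As in [11], our bound contains $I^2(f_j^*)$, where [16] has $I(f_j^*)$.

Heavy tails have been treated for sparse linear models by Huber regression [15]. General regularized problems are covered by median-of-means tournaments [9], which use a random design with moment equivalence and are not known to be tractable. Sparse additive quantile regression [10] has a different target when the errors are asymmetric and heteroscedastic. We are not aware of an earlier result giving the three-term rate or its dependence on $q$.

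Several of our tools are borrowed. Spectral reweighting as in (2) comes from robust mean estimation. The proof of Lemma 1 follows the duality and truncation argument of Diakonikolas, Kane and Pensia [4], with a rounding step as in Depersin and Lecué [3]; see [2, 12] for later work on sub-Gaussian stability bounds. Iterating robust estimates of a score is the idea of [13]. The stopping rule is of Lepski's type [8], and the use of convexity to get leading constant one goes back at least to [6]. On a fixed design, all steps use the same errors. Lemma 3 handles this by controlling the reweighted scores uniformly over the preceding fit.

**3. Extension to unknown smoothness.** Theorem 1 also applies when each component is split into frequency blocks. This gives a finite-variance counterpart of the multi-resolution group lasso of [19].

Let $q=\infty$. For each covariate, take basis vectors $\varphi_{j1},\dots,\varphi_{jN}\in\mathbb R^n$ with entries bounded by $K$ in absolute value, for example trigonometric ones. Let $L\ge\log(5p^2N)$ and $k=\lceil L\rceil$, with $N$ a multiple of $k$. Cut each basis into consecutive blocks of length $k$. Assume that the Gram matrix of each block under $(\cdot,\cdot)_n$ has eigenvalues in $[1/K,K]$.

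We run the algorithm with the constants and the spans of the blocks as component spaces, with $I=0$ and $\mu_0^2=2e^{c_0}\sigma^2k/n$.

COROLLARY 2. *Let $f^*=c^*+\sum_{j\in\mathcal A}\sum_\nu\beta_{j\nu}\varphi_{j\nu}$, where $\mathcal A\neq\varnothing$ and $\sum_\nu\nu^{2m_j}\beta_{j\nu}^2\le R_j^2$ for some $m_j\ge1$ and $R_j>0$. Put $N_j=(nR_j^2/\sigma^2)^{1/(2m_j+1)}$. Let $S$ consist of the intercept and the first $\lceil N_j/k\rceil$ blocks of each $j\in\mathcal A$, and assume the compatibility condition for $(S,\mu_0,\phi)$. Then, with probability at least $1-1/p$,*
$$\|\hat f-f^0\|_n^2\le\|f^*-f^0\|_n^2+\frac C{\phi^2}\sum_{j\in\mathcal A}\Big\{R_j^{2/(2m_j+1)}\Big(\frac{\sigma^2}n\Big)^{2m_j/(2m_j+1)}+\frac{\sigma^2L}n\Big\},$$
*provided the right-hand side is at most $c\sigma^2/L$. The constants depend only on $K$.*

The estimator uses neither the $m_j$ nor the $R_j$. The power of $R_j$ is the one that Section 5.2 of [11] associates with a nonconvex penalty.

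**4. Mathematical theory.**

4.1. *On the compatibility condition.* For centered components and an active set $\mathcal A$, the condition in [11] requires
$$\phi^2\sum_{j\in\mathcal A}\|g_j\|_n^2\le\Big\|\sum_{j\ge1}g_j\Big\|_n^2+\mu^2\sum_{j\in\mathcal A}I^2(g_j)$$
on the cone $\sum_{j\ge1}\tau_\mu(g_j)\le4(1-\eta)^{-1}\sum_{j\in\mathcal A}\tau_\mu(g_j)$, where $0<\eta<1$.

This implies our condition for $(\mathcal A\cup\{0\},\mu,\phi)$. First let $g_0=0$. Inside the cone, apply the Cauchy–Schwarz inequality. Outside it, the term with factor $1/3$ suffices. Since $g_0$ is orthogonal to the centered components, one more application of Cauchy–Schwarz includes the intercept. In particular, the random designs treated in Section 5.1 of [11] satisfy our condition at the levels considered there.

4.2. *On the leverage condition.* It is enough that no covariate leaves large gaps.

LEMMA 2. *In the Sobolev model, suppose that every interval in $[0,1]$ of length $h\ge h_0$ contains at least $c_1nh$ observations of each covariate, where $2mh_0\le1$. Then $\kappa(\mu)\le K(1+\mu^{-1/m})$ for $\mu\ge(2mh_0)^m$, with $K$ depending only on $m$ and $c_1$.*

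PROOF. Take an interval of length $h=\min(1,\mu^{1/m})$ and divide it into $2m$ equal parts. Each part contains a design point at which $g^2\le2m\|g\|_n^2/(c_1h)$. Using every second part gives $m$ such points, at least $h/(2m)$ apart. On the interval, $g$ is within $h^{m-1/2}I(g)$ of a Taylor polynomial of degree $m-1$. Lagrange interpolation of this polynomial at the $m$ points yields, throughout the interval,
$$g^2\le C\{h^{-1}\|g\|_n^2+h^{2m-1}I^2(g)\}\le Ch^{-1}\tau_\mu^2(g).\qquad\square$$

Suppose that the $x_i$ are i.i.d. with marginal densities bounded below, which is Condition D of [11]. Chernoff's bound on a grid of intervals gives the hypothesis of Lemma 2 with $h_0=C(L+\log n)/n$, with probability at least $1-pe^{-L}$. Since $r_n^{1/m}\ge\max\{n^{-1/3},(L/n)^{1/2}\}$, the leverage condition follows once $L/n$ is small.

Some restriction of this kind is necessary. If $m\ge2$ and a covariate is nonzero only at the first observation, then $f^0=\pm(A,0,\dots,0)$ is additive with zero roughness. Take $p\ge8$ and $A^2=p/8$. Let $\varepsilon_1=\pm A$ with probability $4/p$ each and zero otherwise, and let the other errors vanish. Under both signs, $Y=0$ with probability $4/p$. Hence every estimator has loss at least $p/(8n)$ with probability at least $2/p$ under one of them.

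4.3. *On the optimality of the rate.* Consider the class of all problems in the Sobolev model such that:

- the errors satisfy (1) with $\sigma=1$;
- $\kappa(\mu)\le K(1+\mu^{-1/m})$ for all $\mu>0$;
- $f^0$ is the sum of an intercept and components indexed by a set $\mathcal A$ of size $s$, each with $I(f_j^0)\le1$;
- the compatibility condition holds for $(\mathcal A\cup\{0\},0,\phi)$, and hence at every level.

Let $\mathcal M$ be the infimum of all $t$ for which some estimator satisfies $\mathbb P(\|\hat f-f^0\|_n^2>t)\le1/p$ throughout the class. The estimator may use the design and all parameters of the class. Write
$$T_1=s\,n^{-2m/(2m+1)},\qquad T_2=s\Big(\frac{\log p}n\Big)^{2m/(2m+1/q)},\qquad T_3=s^{2m+1}\Big(\frac{\log p}n\Big)^{2m}.$$

THEOREM 2. *Fix $K$ large enough and $\phi$ small enough, depending on $m$. Let $n$ and $s$ be powers of two, $p\ge n$ and $T_1+T_2+T_3\le c$. With constants depending only on $m$, $K$ and $\phi$, the following hold.*

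*(a) If $T_3\le\max(T_1,T_2)$, then $\mathcal M\asymp T_1+T_2$.*

*(b) Otherwise, $T_3/(\log n)^{2m}\lesssim\mathcal M\lesssim T_3$.*

*(c) If $T_3\ge n^\epsilon(T_1+T_2)$ for some $\epsilon>0$, then $\mathcal M\asymp T_3/(\log n)^{2m}$, with constants depending also on $\epsilon$.*

*The estimator of Section 2.2 attains all the upper bounds.*

The proof is in Appendix B. For $q=1$ we have $T_3=T_2^{2m+1}$, so $\mathcal M\asymp\Delta$. For $q=\infty$, part (a) gives the Gaussian rate.

In case (c), the Gaussian rate fails by a power of $n$. For example, $m=2$, $q=\infty$, $\log p\asymp n^{1/2}$ and $s\asymp n^{0.39}$ give a Gaussian rate of $n^{-0.11}$, while $\mathcal M\asymp n^{-0.05}/(\log n)^4$. This lower bound uses i.i.d. symmetric errors with a known distribution.

**5. Conclusions.** After componentwise reweighting, the sparsity-smoothness penalty satisfies an oracle inequality with exponential confidence under two moments. The minimax rate moves from the rate of [11] to the Gaussian rate as $q$ increases from $1$ to $\infty$, and a further term appears for large active sets.

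Two questions remain open. Our bounds differ by a factor of at most $(\log n)^{2m}$ in the transition between cases (a) and (c) of Theorem 2. Also, the lower bound involving $T_3$ concerns confidence $1-1/p$, and we do not know whether this term is needed at a fixed confidence level.

## APPENDIX A: PROOFS

**Proof of Lemma 1.** Besides symmetrization and contraction ([1], Chapter 11), we use two inequalities for $V=\sup_g\sum_iX_i(g)$, where the processes $X_i$ are independent.

(i) If $0\le X_i\le1$, then $V$ is self-bounding, and $\log\mathbb Ee^{\theta V}\le(e^\theta-1)\mathbb EV$ for $\theta\ge0$ ([1], Theorem 6.12).

(ii) If the $X_i(g)$ are centered, $|X_i|\le b$ and $\sup_g\sum_i\mathbb EX_i^2(g)\le v$, then $V\le C(\mathbb EV+\sqrt{vL}+bL)$ with probability at least $1-e^{-L}$ [5].

Fix $j$ with $\mathcal F_j\ne\{0\}$. Let $B$ be the unit ball of $\tau_{\mu_0}$ in $\mathcal F_j$, and put $Z_i(g)=\varepsilon_ig_i$. In orthonormal coordinates, $B$ is the Euclidean ball and $Z_i(g)=z_i^Tg$, with $|z_i|^2=\varepsilon_i^2\ell_{ij}$. Write the right-hand side of (4) as $e^{c_0L/k}r^2$.

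For numbers $0\le y_i\le\kappa$ with average $\bar y$, Hölder's inequality gives $n^{-1}\sum_i\sigma_i^2y_i\le\sigma^2\kappa^{1/q}\bar y^{1-1/q}$. Apply this to $y_i=g_i^2$ and to $y_i=\ell_{ij}$. With independent Rademacher signs $\eta_i$, we obtain
$$\sup_B\sum_i\mathbb EZ_i^2(g)\le\frac{n^2r^2}L,\qquad\mathbb E\sup_B\sum_i\eta_iZ_i(g)\le\Big(\sum_i\sigma_i^2\ell_{ij}\Big)^{1/2}\le nr.\tag{7}$$

*Truncated squares.* Set $\theta=1+3L/k$, $Q=18e^\theta nr/k$ and
$$U=\sup_B\sum_i\min\{Z_i^2(g)/Q^2,1\}.$$
The function $\min(z^2/Q^2,1)$ is $2/Q$-Lipschitz, and $nr/Q\le k\le2L$. Symmetrization, contraction and (7) give
$$\mathbb EU\le\frac{n^2r^2}{LQ^2}+\frac{4nr}Q\le\frac{6nr}Q=\frac{ke^{-\theta}}3.$$
By (i), $\mathbb P(U\ge k/3)\le\exp(k/3-\theta k/3)=e^{-L}$. From now on, assume $U\le k/3$.

*Construction of the weights.* Let $M=\sum_a\pi_ae_ae_a^T$ be the spectral decomposition of a positive semidefinite matrix of trace one. Put $y_i=z_i^TMz_i$. With fresh signs, $G=\sum_a\eta_a\sqrt{\pi_a}e_a$ lies in $B$. The variable $W_i=(z_i^TG)^2$ satisfies $\mathbb E_\eta W_i=y_i$ and $\mathbb E_\eta W_i^2\le3y_i^2$.

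Suppose $y_i>0$ and put $t=3y_i/2$. From $\min(W,t)\ge W-W^2/(4t)$, we get $\mathbb E_\eta\min(W_i,t)\ge y_i/2$. Since $\min(W,Q^2)\ge\min(1,Q^2/t)\min(W,t)$, it follows that
$$\mathbb E_\eta\min(W_i,Q^2)\ge\tfrac13\min(y_i,Q^2).$$
This also holds if $y_i=0$. Summing gives $\sum_i\min(y_i,Q^2)\le3Q^2U\le kQ^2$. The weights $w_i=1\{y_i\le Q^2\}$ therefore belong to $\mathcal W$ and satisfy $\sum_iw_iz_i^TMz_i\le kQ^2$.

The last sum is bilinear in $(w,M)$, and both range over compact convex sets. By the minimax theorem, one $w^*\in\mathcal W$ works for all $M$. Thus
$$\sup_B\sum_iw_i^*Z_i^2(g)\le kQ^2,\qquad\text{that is,}\qquad\sqrt{k/n}\,\sup_B\|\sqrt{w^*}\,\varepsilon g\|_n\le18e^\theta r.\tag{8}$$

*The weighted mean.* Let $\psi$ denote clipping to $[-Q,Q]$, so that $|z-\psi(z)|\le z^2/Q$. For $g\in B$, (8) gives
$$\Big|\sum_iw_i^*Z_i-\sum_i\psi(Z_i)\Big|\le\sum_iw_i^*Z_i^2/Q+Q\sum_i(1-w_i^*)\le2kQ.$$
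As $\mathbb EZ_i=0$, (7) gives $\sum_i|\mathbb E\psi(Z_i)|\le n^2r^2/(LQ)\le2nr$.

The process $\sum_i\{\psi(Z_i)-\mathbb E\psi(Z_i)\}$ is odd in $g$. By symmetrization, contraction and (7), its expected supremum over $B$ is at most $2nr$. By (ii), its absolute value is at most $C(nr+QL)$ on $B$, except with probability $e^{-L}$. Altogether,
$$\sup_B|(w^*\varepsilon,g)_n|\le C(L/k)e^\theta r.\tag{9}$$

Since $L/k\ge1/2$, a universal $c_0$ makes the last bound in (8) and the bound (9) at most $e^{c_0L/(2k)}r/48\le\mu_0/48$. Finally, $\mathbb E\|\varepsilon\|_n^2\le\sigma^2$. Markov's inequality and a union bound give $\mathbb P(\mathcal S^c)\le(2p+3)e^{-L}\le5pe^{-L}$. $\square$

**Proof of Theorem 1.** Two deterministic lemmas describe a single step.

LEMMA 3. *On $\mathcal S$, for every $\mu\ge\mu_0$ and every $\tilde f$ with $\|\tilde f-f^0\|_n\le\rho(\mu)$,*
$$|(Y^{(j)}-f^0,g)_n|\le\frac\mu8\tau_\mu(g)\qquad\text{for all }j\text{ and }g\in\mathcal F_j.\tag{10}$$

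PROOF. Fix $j$. Write $h=f^0-\tilde f$, so that $R=\varepsilon+h$, and put $\xi=\mu/48$ and $w=w^{(j)}$. For $v\in\mathcal W$, define the seminorm
$$N_v(y)=\sqrt{k/n}\,\sup\{\|\sqrt v\,yg\|_n:g\in\mathcal F_j,\ \tau_\mu(g)\le1\}.$$
For every $v$, including $v\equiv1$, we have $N_v(h)\le\sqrt{k\kappa(\mu)/n}\,\|h\|_n\le\xi$. Since $\tau_{\mu_0}\le\tau_\mu$, we also have $N_{w^*}(\varepsilon)\le\xi$. By the minimality in (2),
$$N_w(\varepsilon)\le N_w(R)+\xi\le N_{w^*}(R)+\xi\le3\xi.$$
Now decompose
$$Y^{(j)}-f^0=w^*\varepsilon+(1-w^*)w\varepsilon-(1-w)w^*\varepsilon-(1-w)h.$$
Let $\tau_\mu(g)\le1$. The inner product of the first term with $g$ is at most $\xi$ in absolute value. As $\|1-v\|_n\le\sqrt{k/n}$ on $\mathcal W$, Cauchy–Schwarz bounds the other three by $N_w(\varepsilon)$, $N_{w^*}(\varepsilon)$ and $N_1(h)$. The total is at most $6\xi=\mu/8$. $\square$

LEMMA 4. *Assume (10) and the compatibility condition for $(S,\mu,\phi)$. Then (3) has a minimizer, and every minimizer $f$ satisfies*
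$$\|f-f^0\|_n^2+\frac\mu4\sum_j\tau_\mu(f_j-f_j^*)+\mu^2\sum_jI^2(f_j)\le\mathcal E(\mu).$$

PROOF. Up to a constant, the objective equals
$$\|f-f^0\|_n^2-2\sum_j(Y^{(j)}-f^0,f_j)_n+\sum_jJ_\mu(f_j).$$
By (10), this is at least $\frac34\mu\sum_j\tau_\mu(f_j)$, so a minimizer $f$ exists. Put $\delta=f-f^*$ and
$$a=\sum_{j\in S}\tau_\mu(\delta_j),\qquad b=\sum_{j\notin S}\tau_\mu(\delta_j),\qquad X^2=\|\delta\|_n^2+\mu^2\sum_jI^2(\delta_j).$$

The objective is the sum of the quadratic form $\|f\|_n^2+\mu^2\sum_jI^2(f_j)$ and a convex function. Its value at $f^*$ therefore exceeds its minimum by at least $X^2$. By (10), the score terms at $f$ and $f^*$ differ by at most $\mu(a+b)/4$. The triangle inequality gives
$$\sum_j\{\tau_\mu(f_j^*)-\tau_\mu(f_j)\}\le a-b+2\sum_{j\notin S}\tau_\mu(f_j^*).$$
Hence the left-hand side of the assertion is at most
$$\mathcal E(\mu)-3\mu^2|S|/\phi^2+\tfrac32\mu(a-b/3)-X^2.$$
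Using $\tau_\mu\le\|\cdot\|_n+\mu I$ and the compatibility condition, we find $a-b/3\le2\sqrt{|S|}X/\phi$. The result follows from $3\mu\sqrt{|S|}X/\phi-X^2\le9\mu^2|S|/(4\phi^2)$. $\square$

PROOF OF THEOREM 1. The function $\mathcal E$ is nondecreasing and $\mathcal E(2\mu)\le4\mathcal E(\mu)$. Together with $\rho_{l+1}\ge2\rho_l$, this gives $4\mathcal E(\mu_l)\le\rho_l^2$ for all $l\ge l_*$. On $\mathcal S$, the zero fit is within $\rho_{\bar l}$ of $f^0$.

Suppose that step $l\ge l_*$ starts within $\rho_l$ of $f^0$. By Lemmas 3 and 4, it ends within $\mathcal E(\mu_l)^{1/2}\le\rho_l/2$ of $f^0$, so it is accepted. If $l>l_*$, then $\mathcal E(\mu_l)\le4\mathcal E(\mu_{l-1})\le\rho_{l-1}^2$, and the argument applies to the next step. By induction, all steps with $l_*\le l\le\bar l$ are accepted and satisfy Lemma 4. For $l_*=0$, this proves (6), and hence (5).

Let $l_*\ge1$ and write $E=\mathcal E(\mu_{l_*})^{1/2}$. Minimality of $l_*$ gives $\rho_{l_*-1}<2E$. Accepted steps below $l_*$ move the fit by a total of at most
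$$\frac32\sum_{l<l_*}\rho_l\le3\rho_{l_*-1}\le6E.$$
Before these steps, the distance to $f^0$ is at most $E$ if $\bar l\ge l_*$, and at most $\rho_{\bar l}\le2E$ otherwise. Thus $\|\hat f-f^0\|_n\le8E$. $\square$

PROOF OF COROLLARY 1. Since $r_n\le\min(\mu_0,\sqrt2)$, we have $\mathrm{df}(\mu_0)\le\kappa(\mu_0)\le3Kr_n^{-1/m}$. Moreover, $r_n^{2+1/m}\ge1/n$ and $r_n^{2+1/(mq)}\ge L/n$. These inequalities give (4) and $\rho_0^2\ge2/(48^2k)$. In case (b), therefore, $l_*=0$ and (6) applies.

For (a), put $a=\|f^*-f^0\|_n$, so that $\mathcal E(\mu)=a^2+\Gamma\mu^2$. For large $\mu$ we have $\kappa(\mu)\le2K$, so $l_*$ exists when $\Gamma k/n$ is small. If $l_*=0$, we are done. Otherwise, $\mu=\mu_{l_*}/2$ satisfies
$$\mu^2\le C\frac kn(1+\mu^{-1/m})(a^2+\Gamma\mu^2).$$
Either $\Gamma\mu^2\le a^2$, or $1\le2C(\Gamma k/n)(1+\mu^{-1/m})$. When $2C\Gamma k/n\le1/2$, the second alternative gives $\mu^2\le(4C\Gamma k/n)^{2m}$. In both cases, (5) yields the claim. $\square$

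PROOF OF COROLLARY 2. There are at most $pN$ blocks, $\mathrm{df}=k$ and $\kappa\le K^3k$. Thus (4) holds, $\mathbb P(\mathcal S)\ge1-1/p$ and $\rho_0^2\ge c\sigma^2/L$. Also,
$$\mu_0^2|S|\le C\sigma^2\sum_{j\in\mathcal A}(N_j+k)/n.$$
Let $B_j=\lceil N_j/k\rceil$, and let $f^*_{j,b}$ be the part of $f^*$ in block $b$ of covariate $j$. By Cauchy–Schwarz and $m_j\ge1$,
$$\mu_0\sum_{b>B_j}\|f_{j,b}^*\|_n\le\mu_0\sqrt KR_j\Big(\sum_{b\ge B_j}(bk)^{-2m_j}\Big)^{1/2}\le\frac{C\sigma R_j}{\sqrt n}(B_jk)^{1/2-m_j}\le\frac{C\sigma^2N_j}n.$$
So $\mathcal E(\mu_0)$ is at most the stated bound. The proviso gives $l_*=0$, and (6) applies. $\square$

## APPENDIX B: THE MINIMAX RATE

We prove Theorem 2. The upper bounds in (a) and (b) follow from Corollary 1(a) with $f^*=f^0$ and the default $L$ and $k$. For (c), we may assume that $n$ is large, and take $k=\lceil2c_0L/(\epsilon\log n)\rceil$ instead. The bound becomes $C\{n^{\epsilon/2}(T_1+T_2)+T_3/(\log n)^{2m}\}$, as required.

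All the lower bounds follow from three claims:
$$\mathcal M\gtrsim T_1,\qquad\mathcal M\gtrsim T_2\ \text{ if }T_3\le T_2,\qquad\mathcal M\gtrsim T_3/(\log n)^{2m}.$$
Taking $c$ small in the theorem makes $n$ large and $s\log p/n$ small.

We use Fano's inequality in the following form ([17], Chapter 2). Suppose $M\ge16$ problems in the class share a design, have pairwise squared distances at least $\delta$, and have pairwise Kullback–Leibler divergences at most $(\log M)/4$. Then every estimator has loss at least $\delta/4$ with probability at least $1/2$ in one of them, so $\mathcal M\ge\delta/4$.

**B.1. An orthogonal design and the term $T_1$.** We use a classical orthogonal array. Let $d\ge2$ be a power of two, put $s'=\max(s,d)$, and suppose $s'd\le n$. Let $\mathbb F$ be the field with $s'$ elements. Let $\pi$ be an $\mathbb F_2$-linear map from $\mathbb F$ onto a vector space $G$ with $d$ elements. Choose distinct $a_1,\dots,a_s\in\mathbb F$.

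Index the observations by $(u,v)\in\mathbb F\times G$, each repeated $n/(s'd)$ times, and set
$$x^{(j)}_{u,v}=\pi(ua_j)+v\quad(j\le s),\qquad x^{(j)}_{u,v}=\pi(u)\quad(j>s).$$
Identify $G$ with the midpoints of $d$ equal subintervals of $[0,1]$.

Under the empirical measure, the first $s+1$ covariates are uniform and pairwise independent. Indeed, $v$ is uniform given $u$, and $\pi(u(a_j-a_{j'}))$ is uniform for $j\ne j'$. Hence
$$\|g\|_n^2=\sum_{j=0}^s\|g_j\|_n^2+\Big\|\sum_{j>s}g_j\Big\|_n^2,$$
and the compatibility condition holds for $(\{0,\dots,s\},0,1)$.

If $\min(1,\mu^{1/m})\ge4m/d$, the leverage bound follows from Lemma 2 with $h_0=2/d$ and $c_1=1/2$. Otherwise, $\kappa(\mu)\le d\le4m(1+\mu^{-1/m})$. Finally, interpolation by disjoint smooth bumps shows that
$$I(g)\le Cd^m\|g\|_n,\qquad g\in\mathcal F_j.\tag{11}$$

Now take for $d$ the largest power of two not exceeding $n^{1/(2m+1)}$. Then $s'd\le n$, because $T_1\le1$. Let the errors be standard Gaussian. Give the $D=s(d-1)$ coefficients in orthonormal bases of $\mathcal F_1,\dots,\mathcal F_s$ the values $\pm c_2/\sqrt n$. For small $c_2$, (11) gives $I(f_j)\le1$.

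The Varshamov–Gilbert bound provides at least $2^{D/8}$ sign vectors at pairwise Hamming distance at least $D/8$. The divergences are at most $2c_2^2D$. For small $c_2$, Fano's inequality gives $\mathcal M\gtrsim D/n\asymp T_1$.

**B.2. A noisy subsample and the term $T_2$.** For a large constant $C_1$, put
$$\theta_0=(\log p/n)^{1/(2m+1/q)},\qquad N=\lceil C_1\max(n\theta_0,s\log p)\rceil,\qquad\theta=N/n.$$
Since $T_2\le c$, we may take $\theta$ as small as needed.

*The design.* Let $z_a=a/m$ for $a=1,\dots,m$, and define
$$\omega(z)=\sup\Big\{g(z):g(z_1)=\dots=g(z_m)=0,\ \int_0^1(g^{(m)})^2\le1\Big\}.$$
This family of functions is equicontinuous, so $\omega$ is continuous. Also $\omega(z_1)=0<\omega(0)$. Choose $z_0\in(0,z_1)$ with $\omega(z_0)=\theta^{m-1/2}$.

Draw all design entries independently, uniformly on $\{z_0,z_1\}$ in the first $N$ rows and uniformly on $\{z_1,\dots,z_m\}$ in the others. For $j\ge1$, let $b_j\in\mathbb R^{m-1}$ be the coefficients of $g_j$ in an orthonormal basis of the centered functions on $\{z_1,\dots,z_m\}$. Let $b_j'=\{g_j(z_0)-g_j(z_1)\}/2$.

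On the first $N$ rows, an additive $g$ is a constant plus $A'b'$, where $A'$ is a Rademacher matrix. On the other rows, it is a constant plus $Ab$ for a matrix $A$. Both $[\mathbf1,A']$ and $[\mathbf1,A]$ have independent isotropic sub-Gaussian rows.

By [18], Theorem 5.65, such a matrix, divided by the square root of its number of rows, has restricted isometry constant at most $1/2$ at order $t+1$ with probability at least $3/4$, provided it has at least $Ct\log p$ rows. Take $t=C_2s$ with an integer $C_2\ge m$ chosen below, and then $C_1$ large. Fix a design for which both matrices have this property.

*The leverages.* Apply the restricted isometry property to indicators of single values. In every column, $z_0$ has frequency between $\theta/4$ and $\theta$, and each other $z_a$ has frequency at least $1/(4m)$. Hence, for $g\in\mathcal F_j$, we have $g(z_a)^2\le4m\|g\|_n^2$ for $a\ge1$ and $g(z_0)^2\le4\|g\|_n^2/\theta$. Subtracting the polynomial that interpolates $g$ at $z_1,\dots,z_m$ also gives $|g(z_0)|\le C\|g\|_n+\theta^{m-1/2}I(g)$. Therefore
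$$\kappa(\mu)\le C\{1+\min(\theta^{-1},\theta^{2m-1}\mu^{-2})\}\le C(1+\mu^{-1/m}).$$

*Compatibility.* The same frequencies show that centered components satisfy $\|g_j\|_n^2\asymp|b_j|_2^2+\theta b_j'^2$.

Order the entries of $b$ by decreasing absolute value and cut them into groups of size $t$. The Euclidean norms of all groups after the first sum to at most $|b|_1/\sqrt t$. Apply the restricted isometry property to each group, joining the constant to the first. This gives
$$|b|_2\le C\|g\|_n+3|b|_1/\sqrt t.$$
The same argument gives this inequality for $\sqrt\theta\,b'$. Thus, with $C$ depending only on $m$,
$$\Big(\sum_{j\ge1}\|g_j\|_n^2\Big)^{1/2}\le C\|g\|_n+\frac C{\sqrt t}\sum_{j\ge1}\|g_j\|_n.$$
Choose $C_2\ge16C^2$. For every $\mathcal A$ of size $s$,
$$\sum_{j\in\mathcal A}\|g_j\|_n\le C\sqrt s\,\|g\|_n+\frac14\sum_{j\ge1}\|g_j\|_n.$$
Rearranging and using $\|g_0\|_n\le\|g\|_n$ proves the compatibility condition for $(\mathcal A\cup\{0\},0,\phi)$, with $\phi$ depending only on $m$.

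*The hypotheses.* Let the errors be $N(0,\theta^{-1/q})$ on the first $N$ rows and zero elsewhere. Then (1) holds with $\sigma=1$. For small $c_3$, put
$$f_{\mathcal A}=\alpha\sum_{j\in\mathcal A}1\{x^{(j)}=z_0\},\qquad\alpha^2=c_3\theta^{-1-1/q}\log p/n.$$
As $\theta\ge\theta_0$, we have $\alpha\le\omega(z_0)$. The centered components therefore have $I\le1$.

Choose one index from each of $s$ disjoint groups of size $a=\lfloor p/s\rfloor$. Greedy packing gives $M\ge(\sqrt a/2)^s$ such sets, any two of which differ in at least $s/2$ groups. Since $s\le n^{2m/(2m+1)}$ and $p\ge n$, we have $\log M\gtrsim s\log p$.

By the restricted isometry property, the pairwise squared distances are of order $\theta\alpha^2s$. The divergences are at most $Cn\theta^{1+1/q}\alpha^2s=Cc_3s\log p$. For small $c_3$, Fano's inequality gives
$$\mathcal M\gtrsim\theta^{-1/q}\,\frac{s\log p}n\ge\frac{s\log p}n.\tag{12}$$
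If $T_3\le T_2$, then $s\log p/n\le\theta_0$. So $\theta\asymp\theta_0$, and (12) gives $\mathcal M\gtrsim T_2$.

**B.3. A concentrated sum and the term $T_3$.** If $p<n^4$, then $T_3/(\log n)^{2m}\lesssim T_1^{2m+1}\le T_1$, and Section B.1 suffices.

Otherwise, let $r$ be the largest power of two not exceeding $\log p/(4\log n)$, and put $d=n/(sr)\ge2$. Then
$$sd^{-2m}\asymp T_3/(\log n)^{2m}.$$
If $d>s$, then $sd^{-2m}\le1/d\le s\log p/n$, and (12) suffices.

Assume now that $d\le s$, and use the design of Section B.1. Each row is repeated $r$ times, and $a_1,\dots,a_s$ exhaust $\mathbb F$. Let $\psi$ take the values $\alpha$ and $-\alpha$ at two points of $G$ and vanish elsewhere, where $\alpha=c_4d^{1/2-m}$. By (11), $I(\psi)\le1$ for small $c_4$. Put
$$h=\sum_{j=1}^s\psi(x^{(j)}).$$
In a row with $u\ne0$, the first $s$ covariates take each value equally often, so $h=0$. In a row with $u=0$, they all equal $v$. Thus $|h|=A:=s\alpha$ at $2r$ observations and $h=0$ elsewhere, and
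$$\|h\|_n^2=2rA^2/n=2c_4^2\,sd^{-2m}\le1.$$

Let the errors be i.i.d., equal to $\pm A$ with probability $1/(2n)$ each and zero otherwise. Their variance is $A^2/n\le1$. Under both $f^0=h$ and $f^0=-h$,
$$\mathbb P(Y=0)=(2n)^{-2r}(1-1/n)^{n-2r}\ge n^{-3r}/4\ge p^{-3/4}/4.$$
Any fitted value is at distance at least $\|h\|_n$ from $h$ or from $-h$. Under one of the two hypotheses, every estimator therefore has loss at least $\|h\|_n^2$ with probability at least $p^{-3/4}/8>1/p$. Hence $\mathcal M\gtrsim T_3/(\log n)^{2m}$, and Theorem 2 is proved. $\square$
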